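\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\setenumerate{label=(\alph*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\E}{\mathbb E}
\newcommand{\ball}{\mathbb B}
\newcommand{\Ao}{\mathbf A}
\newcommand{\Bo}{\mathbf B}
\newcommand{\Co}{\mathbf C}
\newcommand{\Do}{\mathbf D}
\newcommand{\Fo}{\mathbf F}
\newcommand{\No}{\mathbf N}
\newcommand{\Po}{\mathbf P}
\newcommand{\Qo}{\mathbf Q}
\newcommand{\Ro}{\mathbf R}
\newcommand{\To}{\mathbf T}
\newcommand{\Uo}{\mathbf U}
\newcommand{\Vo}{\mathbf V}
\newcommand{\err}{\mathcal E}
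\newcommand{\derr}{\mathcal D}
\newcommand{\obj}{\mathcal J}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\proj}{\operatorname{proj}}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\allowdisplaybreaks

\title{Regularizing networks are exactly minimax for linear inverse problems with mean-square bounded noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularizing networks (RegNets) combine a spectral filter with a network that predicts the components damped by the filter. We prove that this architecture contains an optimal reconstruction method. Consider any bounded linear operator between separable Hilbert spaces and any signal distribution with finite second moment. The noise may depend on the signal and is bounded in mean square. We show that the minimax error over all measurable methods is attained exactly by an explicit filter, followed by a nonexpansive map that continues the large singular components to the small ones. This map and the threshold minimize a loss that needs only clean signals. For compact operators and signals in the unit ball, we bound the required number of training signals from above and below in terms of metric entropy. We also treat the deterministic noise bound, for periodic deconvolution of stationary images generated from i.i.d.\ variables. As the image grows, the optimal error per pixel converges, and RegNets with a fixed convolutional network come arbitrarily close to the limit. For Poisson superpositions of shapes and finite kernels with non-constant Fourier modulus, this limit is strictly below that of the best affine methods whenever the noise level is below the standard deviation of the data.
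\end{abstract}

\section{Introduction}

We study the recovery of a signal $x$ from data
\begin{equation}\label{eq:ip}
y_\delta=\Ao x+z\,,
\end{equation}
where $\Ao\colon\X\to\Y$ is a bounded linear operator between real separable Hilbert spaces and $z$ is an unknown perturbation of size $\delta$. Classical regularization inverts $\Ao$ on the components with large singular values and damps the others \cite{EHN}. Schwab, Antholzer and Haltmeier \cite{SAH} proposed to learn the damped components from the retained ones. Their regularizing networks (RegNets) have the form $\Bo_\al+\No_\al\Bo_\al$, with a classical regularization $\Bo_\al$ and a network $\No_\al$. The main example is the data-driven continued singular value decomposition (SVD).

The convergence results of \cite{SAH} assume that the networks have certain approximation properties, and it is left open whether training produces such networks. There is also a more basic question. A continued SVD never denoises the retained components, and its network never sees the remaining data. How much accuracy do these restrictions cost, compared with the best method that one could design for the given signals?

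\subsection*{Optimal regularizing networks}

We show that, with the right filter and the right weights, they cost nothing. Put
\begin{equation}\label{eq:BCD}
\begin{gathered}
\Bo_\al\coloneqq\max(\Ao^*\Ao,\al)^{-1}\Ao^*,\\
\Co_\al\coloneqq(\Id-\Ao^*\Ao/\al)_+^{1/2},\qquad
\Do_\al\coloneqq(\Ao^*\Ao/\al-\Id)_+^{1/2}.
\end{gathered}
\end{equation}
These operators are defined by functional calculus. We allow $\al=\infty$, with $\Bo_\infty=0$, $\Co_\infty=\Id$ and $\Do_\infty=0$. For a nonexpansive (that is, $1$-Lipschitz) map $\Uo\colon\X\to\X$, define the RegNet and the loss
\begin{align}
\Ro_{\al,\Uo}(y)&\coloneqq\Bo_\al y+\Co_\al\Uo(\Do_\al\Bo_\al y)\,,\label{eq:R}\\
\ell_{\al,\Uo}(x)&\coloneqq\sup_{v\in\X}\bigl\{\norm{\Co_\al x-\Uo(v)}^2-\norm{\Do_\al x-v}^2\bigr\}\,.\label{eq:loss}
\end{align}
The network reads only singular components with $\sigma^2>\al$ and changes only those with $\sigma^2<\al$.

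Let the signal $X$ have any distribution $\mu$ with finite second moment. Our main result, Theorem~\ref{thm:main}, states that for every $\delta>0$
\begin{equation}\label{eq:main}
\inf_{\Fo}\ \sup_{\E\norm{Y-\Ao X}^2\le\delta^2}\E\norm{\Fo(Y)-X}^2
=\min_{\al,\Uo}\Bigl\{\E\,\ell_{\al,\Uo}(X)+\frac{\delta^2}{\al}\Bigr\}\,.
\end{equation}
The infimum runs over all Borel maps $\Fo\colon\Y\to\X$. Every minimizer on the right yields a RegNet that attains it. No source condition, convexity, Gaussianity or injectivity is assumed. From \eqref{eq:main} we obtain the following further results.
\begin{itemize}
\item As $\delta\to0$, the optimal RegNets converge in mean square to a measurable null space network (Corollary~\ref{cor:conv}).
\item Training on $n$ clean signals attains the value \eqref{eq:main} as $n\to\infty$. For compact $\Ao$ on an infinite-dimensional space and signals in the unit ball, covering numbers of $\Ao$ bound the required $n$ from both sides (Theorems~\ref{thm:consistent} and \ref{thm:samples}).
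\item Optimality extends asymptotically to the deterministic bound $\norm z\le\delta$ for periodic deconvolution of large images that are factors of i.i.d.\ fields. Convolutional ReLU networks suffice (Theorem~\ref{thm:images}).
\item For Poisson superpositions of shapes and finite kernels with non-constant Fourier modulus, these networks asymptotically beat all affine methods, at every noise level below the standard deviation of the data (Theorem~\ref{thm:gain}).
\end{itemize}

\subsection*{Outline}

Section~\ref{sec:back} fixes the error measures and discusses earlier work. Section~\ref{sec:opt} proves \eqref{eq:main} and draws consequences for convergence and for the original continued SVD. Training on finitely many signals is analyzed in Section~\ref{sec:train}, and deconvolution in Section~\ref{sec:images}. Section~\ref{sec:concl} summarizes the results and their limits.

\section{Some background}\label{sec:back}

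\subsection{Optimal reconstruction errors}

A \emph{prior} is a Borel probability measure $\mu$ on $\X$ with finite second moment. A \emph{method} is a Borel map $\Fo\colon\Y\to\X$.

\begin{definition}[Reconstruction errors]
For $\delta\ge0$ and $X\sim\mu$ let
\begin{align*}
\err_\mu(\Fo,\delta)^2&\coloneqq\sup\bigl\{\E\norm{\Fo(Y)-X}^2\bigm|\E\norm{Y-\Ao X}^2\le\delta^2\bigr\}\,,\\
\derr_\mu(\Fo,\delta)^2&\coloneqq\E\sup_{\norm z\le\delta}\norm{\Fo(\Ao X+z)-X}^2\,.
\end{align*}
The first supremum runs over all joint distributions of $(X,Y)$ with first marginal $\mu$. Pairs satisfying its constraint are called admissible. The infima over all methods are denoted by $\err_\mu(\delta)$ and $\derr_\mu(\delta)$.
\end{definition}

The supremum in $\derr_\mu$ is universally measurable, so its expectation is defined. In both models only the size of the noise is known. The first bounds it in mean square, and the second bounds it for each signal.

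\subsection{Regularizing networks}

As in the analysis of \cite{SAH,SAHnull}, a network may be any Lipschitz map, unless an architecture is specified. A null space network is a map $\Id+\No$ where $\No$ takes values in $\ker(\Ao)$.

The continued SVD of \cite{SAH} applies the truncated SVD $\Bo$ and then adds the output of a network of the form $(\Id-\Bo\Ao)\Uo$. The method \eqref{eq:R} is the RegNet with filter $g_\al(\lambda)=1/\max(\lambda,\al)$ and network $\No_\al=\Co_\al\Uo\Do_\al$. We will use the identities
\begin{equation}\label{eq:ids}
\Co_\al^2=\Id-\Bo_\al\Ao,\qquad \Do_\al\Co_\al=0,
\end{equation}
and the indefinite quadratic form
\begin{equation}\label{eq:q}
q_\al(x)\coloneqq\norm x^2-\norm{\Ao x}^2/\al=\norm{\Co_\al x}^2-\norm{\Do_\al x}^2 .
\end{equation}
Unlike \cite{SAH}, we do not ask that the Lipschitz constants of $\No_\al$ stay bounded as $\al\to0$. Lemma~\ref{lem:est} shows that the complete method nevertheless obeys the same stability bound $\al^{-1/2}$ as the filter alone.

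\subsection{Related work}

Convergence and rates for null space networks, RegNets and their data-proximal extensions are proved in \cite{SAHnull,SAH,FGH,HH}. These results are upper bounds for given networks.

Exact optimality is known mainly where linear methods are optimal, or within classes of linear methods. The classical case is that of ellipsoids in Hilbert space \cite{MM}. Affine estimators are also optimal for Wasserstein neighborhoods of Gaussian models \cite{NSKM}. Optimal affine and spectral regularizers are learned in \cite{ADLRS,BKKLW}, and \cite{BKKLW} includes adversarial training. Krainovic, Soltanolkotabi and Heckel \cite{KSH} study a risk of type $\derr_\mu$ for linear estimators and Gaussian signals in a subspace. Without random noise, the filter that they conjecture to be optimal is the one in \eqref{eq:BCD}. The risk $\err_\mu$ is the conditional distributionally robust risk of \cite{MMBC} for exact nominal data. That paper dualizes the supremum for a fixed method and bounds it by means of the method's Lipschitz constant. Here we solve the minimization over all methods. Abstract optimal decoders for general model sets, which may be multi-valued, are studied in \cite{GCAH}.

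Our duality argument comes from monotone operator theory. Up to a quadratic term and a factor, \eqref{eq:loss} is a Fitzpatrick function \cite{Fitz}. Lemma~\ref{lem:ext} is a form of the minimality property of these functions \cite{MLS}, and we prove it in the manner of Kirszbraun's theorem \cite{Minty}. If $\X$ has finite dimension and $q_\al$ is nondegenerate, Lemma~\ref{lem:dual} is contained in the duality theorem for backward martingale transport of Kramkov and S\^irbu \cite[Theorem~2.5]{KS}. We give a direct proof in Hilbert space. What is new, to our knowledge, is that this transport problem determines the minimax error of \eqref{eq:ip}, that its dual solution yields the optimal method \eqref{eq:R}, and the results on training and on large images.

\section{Optimality and convergence of RegNets}\label{sec:opt}

From now on $\al\in(0,\infty]$ and $\Uo$ is nonexpansive. We omit the index $\al$ when it is fixed. The loss \eqref{eq:loss} is lower semicontinuous, and the choice $v=\Do x$ shows that it is nonnegative. For given $\delta$ we write
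\[
\obj_\mu(\al,\Uo)\coloneqq\int\ell_{\al,\Uo}\,d\mu+\frac{\delta^2}{\al}\,.
\]

\subsection{Error estimate}

In the next estimate the squares of the approximation error and the data error add without a cross term, although the noise is arbitrary. This is the purpose of the weights in \eqref{eq:BCD}.

\begin{lemma}\label{lem:est}
The map $\Ro_{\al,\Uo}$ is $\al^{-1/2}$-Lipschitz, and for all $x\in\X$ and $z\in\Y$,
\begin{equation}\label{eq:est}
\norm{\Ro_{\al,\Uo}(\Ao x+z)-x}^2\le\ell_{\al,\Uo}(x)+\norm z^2/\al\,.
\end{equation}
In particular, $\err_\mu(\Ro_{\al,\Uo},\delta)^2$ and $\derr_\mu(\Ro_{\al,\Uo},\delta)^2$ are at most $\obj_\mu(\al,\Uo)$.
\end{lemma}

\begin{proof}
The case $\al=\infty$ is immediate. For $\al<\infty$ we claim that
\begin{equation}\label{eq:contr}
\norm{\Bo z+\Co w}^2+\norm{\Do\Bo z}^2\le\norm w^2+\norm z^2/\al
\qquad(w\in\X,\ z\in\Y).
\end{equation}
Let $\Po$ and $\Po'$ be the spectral projections of $\Ao^*\Ao$ and $\Ao\Ao^*$ for $[\al,\infty)$, and let $\Qo,\Qo'$ be their complements. Since $\Po+\Do^2=\Po\Ao^*\Ao/\al$ and $\Ao\Po\Bo=\Po'$, we have
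\[
\norm{\Po\Bo z}^2+\norm{\Do\Bo z}^2=\norm{\Po'z}^2/\al\,.
\]
The operator $\mathbf M(\zeta,w)\coloneqq\al^{-1/2}\Qo\Ao^*\zeta+\Co w$ on $\Y\oplus\X$ satisfies $\mathbf M\mathbf M^*=\Qo$, so $\norm{\mathbf M}\le1$. Taking $\zeta=\al^{-1/2}\Qo'z$ gives
\[
\norm{\Qo\Bo z+\Co w}^2\le\norm{\Qo'z}^2/\al+\norm w^2.
\]
As $\Co=\Qo\Co$, the sum of the two relations is \eqref{eq:contr}.

Now put $v=\Do\Bo(\Ao x+z)$ and $w=\Uo(v)-\Co x$. By \eqref{eq:ids}, we have $v-\Do x=\Do\Bo z$ and $\Ro_{\al,\Uo}(\Ao x+z)-x=\Bo z+\Co w$. Hence \eqref{eq:contr} implies \eqref{eq:est}. For the Lipschitz bound, apply \eqref{eq:contr} to $w=\Uo(\Do\Bo(y+z))-\Uo(\Do\Bo y)$ and use $\norm w\le\norm{\Do\Bo z}$.
\end{proof}

\subsection{Exact optimality}

For a probability vector $\nu$ and points $u_i\in\X$, write $\bar u=\sum_i\nu_iu_i$ and $\Var_\nu(u)=\sum_i\nu_i\norm{u_i-\bar u}^2$.

\begin{lemma}\label{lem:ext}
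Let $(v_i,u_i,\phi_i)$ be finitely many points of $\X\times\X\times\R$ such that
\begin{equation}\label{eq:var}
h(\nu)\coloneqq\sum_i\nu_i\phi_i-\Var_\nu(u)+\Var_\nu(v)\ge0
\end{equation}
for all probability vectors $\nu$. Then there is a nonexpansive $\Uo\colon\X\to\X$ with
\[
\norm{u_i-\Uo(v')}^2-\norm{v_i-v'}^2\le\phi_i\qquad\text{for all $i$ and all $v'\in\X$.}
\]
\end{lemma}

\begin{proof}
Fix $v'$. The function $\sum_i\nu_i(\norm{u_i-u'}^2-\norm{v_i-v'}^2-\phi_i)$ is linear in $\nu$ and convex in $u'\in\operatorname{conv}\{u_i\}$. Its minimum over $u'$ is at most $-h(\nu)\le0$. The minimax theorem therefore gives a single $u'$ with
\begin{equation}\label{eq:one}
\norm{u_i-u'}^2-\norm{v_i-v'}^2\le\phi_i\quad\text{for all }i .
\end{equation}
Averaging \eqref{eq:one} shows that $\Delta\coloneqq\norm{\bar u-u'}^2-\norm{\bar v-v'}^2\le h(\nu)$. Add the point $(v',u',0)$ to the family. For the weights $(t\nu,1-t)$, the expression in \eqref{eq:var} equals
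\[
t\bigl(h(\nu)-(1-t)\Delta\bigr)\ge t^2h(\nu)\ge0 .
\]
Thus the enlarged family again satisfies \eqref{eq:var}.

Repeat this step along a dense sequence of distinct points $v'$ and set $\Uo(v')=u'$. Condition \eqref{eq:var} with weight $1/2$ on each of two added points says that $\Uo$ is nonexpansive on this sequence. Its continuous extension has the required property.
\end{proof}

Let $\Gamma(\mu)$ consist of the pairs $(X,G)$ of $\X$-valued random variables with $X\sim\mu$ and $\E[X\mid G]=G$. The last condition is linear in the joint distribution, so it is preserved by mixtures. It holds whenever $G$ is a conditional expectation of $X$. Set
\[
V_\mu(\al)\coloneqq\sup\{\E\,q_\al(X-G)\mid(X,G)\in\Gamma(\mu)\}\in[0,\E\norm X^2]\,.
\]

\begin{lemma}\label{lem:dual}
For every prior $\mu$ and every $\al\in(0,\infty]$ there is a nonexpansive $\Uo$ with $\int\ell_{\al,\Uo}\,d\mu\le V_\mu(\al)$.
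\end{lemma}

\begin{proof}
First let $\mu$ have finitely many atoms $x_i$, with masses $\mu_i>0$ summing to one. On the simplex of distributions $\nu$ on these points, $\nu\mapsto V_\nu$ is finite and, by mixing, concave. As $\mu$ is a relative interior point, there are numbers $\phi_i$ with $\sum_i\mu_i\phi_i=V_\mu$ and $\sum_i\nu_i\phi_i\ge V_\nu$ for all $\nu$. Taking $G$ constant and using \eqref{eq:q} gives $V_\nu\ge\Var_\nu(\Co x)-\Var_\nu(\Do x)$. Lemma~\ref{lem:ext}, applied to $(\Do x_i,\Co x_i,\phi_i)$, yields $\ell_{\al,\Uo}(x_i)\le\phi_i$. This proves the claim in the finite case.

In general, choose finitely valued functions $X_k$ of $X\sim\mu$ that converge to $X$ almost surely and in $L^2$. Denote their distributions by $\mu^k$. Any pair in $\Gamma(\mu^k)$ can be realized as $(X_k,G_k)$ on a common space with $X$. Put $G=\E[X\mid G_k]$. Then $X-G$ and $X_k-G_k$ are the images of $X$ and $X_k$ under the same orthogonal projection in $L^2$. Since $q_\al$ is a bounded quadratic form, it follows that $\limsup_kV_{\mu^k}\le V_\mu$.

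Let $\Uo_k$ be the map already constructed for $\mu^k$. Taking $v=0$ in \eqref{eq:loss} gives
\[
\E\norm{\Co X_k-\Uo_k(0)}^2\le V_{\mu^k}+\E\norm{\Do X_k}^2,
\]
so the sequence $\Uo_k(0)$ is bounded. A diagonal argument on a countable dense set, together with the common Lipschitz bound, gives a subsequence for which $\Uo_k(v)$ converges weakly for every $v$. The limit $\Uo$ is nonexpansive. By weak lower semicontinuity of the norm, $\ell_{\al,\Uo}(X)\le\liminf_k\ell_{\al,\Uo_k}(X_k)$ almost surely. Fatou's lemma completes the proof.
\end{proof}

\begin{theorem}[RegNets are minimax]\label{thm:main}
For every bounded linear $\Ao$, every prior $\mu$ and every $\delta>0$,
\begin{equation}\label{eq:three}
\begin{split}
\err_\mu(\delta)^2&=\min_{\al,\Uo}\obj_\mu(\al,\Uo)\\
&=\sup\bigl\{\E\norm{X-G}^2\bigm|(X,G)\in\Gamma(\mu),\ \E\norm{\Ao(X-G)}^2\le\delta^2\bigr\}.
\end{split}
\end{equation}
Every minimizer $(\al,\Uo)$ satisfies
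\begin{equation}\label{eq:alpha}
\err_\mu(\Ro_{\al,\Uo},\delta)=\err_\mu(\delta)
\quad\text{and}\quad
\delta^2/\al\le\err_\mu(\delta)^2-\err_\mu(0)^2 .
\end{equation}
\end{theorem}

\begin{proof}
Denote the supremum in \eqref{eq:three} by $H(\delta^2)$. For a pair $(X,G)$ occurring in it, the data $Y=\Ao G$ are admissible. Since $G$ is the best predictor of $X$ given $G$, every method has $\E\norm{\Fo(Y)-X}^2\ge\E\norm{X-G}^2$. With Lemma~\ref{lem:est} we get, for all $(\al,\Uo)$,
\begin{equation}\label{eq:chain}
H(\delta^2)\le\err_\mu(\delta)^2\le\err_\mu(\Ro_{\al,\Uo},\delta)^2\le\obj_\mu(\al,\Uo)\,.
\end{equation}
The function $H$ is finite and nondecreasing on $[0,\infty)$, and concave by mixing. Let $1/\al\in[0,\infty)$ be a supergradient at $\delta^2$. For $(X,G)\in\Gamma(\mu)$ and $t=\E\norm{\Ao(X-G)}^2$,
\[
\E\,q_\al(X-G)\le H(t)-t/\al\le H(\delta^2)-\delta^2/\al\,.
\]
Lemma~\ref{lem:dual} now gives $\Uo$ with $\obj_\mu(\al,\Uo)\le H(\delta^2)$. So the minimum exists, and every minimizer gives equality throughout \eqref{eq:chain}. Finally, \eqref{eq:est} with $z=0$ shows that $\int\ell_{\al,\Uo}\,d\mu\ge\err_\mu(0)^2$, which proves the bound on $\delta^2/\al$.
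\end{proof}

The proof shows that the worst noise is of the form $z=\Ao(G-X)$: it replaces the signal by an average of signals with similar data. By \eqref{eq:alpha}, an optimal network reads only singular values above $\delta/\err_\mu(\delta)$. For compact $\Ao$ these are finitely many. The bound increases as the attainable error decreases, in line with the observation in \cite{SAH} that learned methods use fewer singular values.

For later use, we note that Lemma~\ref{lem:est} gives, for every minimizer at level $\delta$,
\begin{equation}\label{eq:scale}
\err_\mu(t\delta)\le\err_\mu(\Ro_{\al,\Uo},t\delta)\le t\,\err_\mu(\delta)\qquad(t\ge1).
\end{equation}

\subsection{Convergence}

In \cite{SAH} it is assumed that the RegNets approach a null space network. For minimizers of $\obj_\mu$, a mean-square version of this property holds automatically.

Let $X^\dagger=\E[X\mid\Ao X]$, so that $\err_\mu(0)^2=\E\norm{X-X^\dagger}^2$. As $\Ao X^\dagger=\Ao X$, we can write $X^\dagger=(\Id+\No)(\Ao^+\Ao X)$ with the Moore--Penrose inverse $\Ao^+$ and a Borel map $\No\colon\X\to\ker(\Ao)$. If $\Ao$ is injective on a Borel set of full measure, then $X^\dagger=X$.

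\begin{corollary}[Convergence]\label{cor:conv}
For each $\delta>0$ let $\Ro^\delta$ be the RegNet of a minimizer of $\obj_\mu$. All admissible pairs satisfy
\[
\E\norm{\Ro^\delta(Y)-X^\dagger}^2\le\err_\mu(\delta)^2-\err_\mu(0)^2,
\]
and the right-hand side tends to zero as $\delta\to0$.
\end{corollary}

\begin{proof}
Given $(X,Y)$, draw $X'$ from the conditional distribution of $X$ given $\Ao X$, conditionally independently of $Y$. Then $(X',Y)$ is admissible and $\E[X'\mid\Ao X,Y]=X^\dagger$. Therefore
\[
\err_\mu(\delta)^2\ge\E\norm{\Ro^\delta(Y)-X'}^2=\E\norm{\Ro^\delta(Y)-X^\dagger}^2+\err_\mu(0)^2.
\]
For Lipschitz $\Fo$ we have $\err_\mu(\delta)\le\err_\mu(\Fo,0)+\delta\operatorname{Lip}(\Fo)$. Such maps are dense in the $\X$-valued $L^2$ space of the distribution of $\Ao X$. Hence $\err_\mu(\delta)\to\err_\mu(0)$.
\end{proof}

\subsection{Data-driven continued SVD}

The loss \eqref{eq:loss} needs only clean signals, but it contains a maximization over the network input. At the price of a universal factor, one can instead use the original continued SVD and least squares on exact data.

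For $\beta\in(0,\infty]$ let $\Po_\beta$ be the spectral projection of $\Ao^*\Ao$ for $[\beta,\infty)$, let $\Qo_\beta=\Id-\Po_\beta$, and let $\Bo^{\rm svd}_\beta$ be the truncated SVD with threshold $\beta$. Let $\mathcal N_\beta$ consist of all maps $\No\colon\Po_\beta\X\to\Qo_\beta\X$ with
\[
\norm{\No(u)-\No(u')}\le\beta^{-1/2}\norm{\Ao(u-u')}\,.
\]

\begin{corollary}[Least squares training]\label{cor:svd}
Let $(\al,\Uo)$ minimize $\obj_\mu$ and put $\beta=\al/2$. If $\No$ minimizes $\E\norm{\Qo_\beta X-\No(\Po_\beta X)}^2$ over $\mathcal N_\beta$, then
\[
\err_\mu\bigl((\Id+\No)\Bo_\beta^{\rm svd},\delta\bigr)^2\le(3+\sqrt5)\,\err_\mu(\delta)^2 .
\]
\end{corollary}

\begin{proof}
A minimizer $\No$ exists by the weak compactness argument of Lemma~\ref{lem:dual}. If $\al=\infty$, the method is the best constant and is optimal. Let $\al<\infty$. For $u\in\Po_\beta\X$, the map $w\mapsto\Qo_\beta\Ro_{\al,\Uo}(\Ao(u+w))$ is a contraction of $\Qo_\beta\X$ with constant $2^{-1/2}$. Let $\No_0(u)$ be its fixed point. Since $\Ao\Po_\beta\X$ and $\Ao\Qo_\beta\X$ are orthogonal,
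\[
\norm{\No_0(u)-\No_0(u')}^2\le\norm{\Ao(u-u')}^2/\al+\tfrac12\norm{\No_0(u)-\No_0(u')}^2,
\]
so $\No_0\in\mathcal N_\beta$. The residual $r=\No_0(\Po_\beta x)-\Qo_\beta x$ equals $\Qo_\beta(\Ro_{\al,\Uo}(\Ao x+\Ao r)-x)$. Thus \eqref{eq:est} gives $\norm r^2\le\ell_{\al,\Uo}(x)+\norm r^2/2$.

Put $s^2=\int\ell_{\al,\Uo}\,d\mu$ and $t^2=\delta^2/\al$ with $s,t\ge0$. The least squares loss of $\No_0$, and hence that of $\No$, is at most $2s^2$. For admissible data, the $L^2$ error is at most $\sqrt2\,t$ in $\Po_\beta\X$ and at most $\sqrt2\,(s+t)$ in $\Qo_\beta\X$. Finally, $2t^2+2(s+t)^2\le(3+\sqrt5)(s^2+t^2)$ and $s^2+t^2=\err_\mu(\delta)^2$.
\end{proof}

\section{Network training}\label{sec:train}

Now $\mu$ is unknown and $\delta>0$ is fixed. Let $\hat\mu$ be the empirical distribution of $n$ independent signals drawn from $\mu$. A \emph{trained RegNet} is $\hat\Ro=\Ro_{\hat\al,\hat\Uo}$, where $(\hat\al,\hat\Uo)$ is any minimizer of $\obj_{\hat\mu}$. In particular, the regularization parameter is learned as well.

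\begin{theorem}[Consistency]\label{thm:consistent}
For every bounded linear $\Ao$ and every prior $\mu$, we have $\err_\mu(\hat\Ro,\delta)\to\err_\mu(\delta)$ almost surely as $n\to\infty$.
\end{theorem}

\begin{proof}
Let $w$ be the quadratic Wasserstein distance between $\mu$ and $\hat\mu$. Gluing an admissible pair to an optimal coupling gives $\err_\mu(\Fo,\delta)\le\err_{\hat\mu}(\Fo,\delta+\norm\Ao w)+w$ for every method $\Fo$. The same holds with the priors exchanged. With $t=1+\norm\Ao w/\delta$, inequality \eqref{eq:scale} yields
\[
\err_\mu(\hat\Ro,\delta)\le t\,\err_{\hat\mu}(\delta)+w\le t^2\err_\mu(\delta)+(t+1)w .
\]
Almost surely, $\hat\mu$ converges weakly to $\mu$ and the second moments converge. Hence $w\to0$.
\end{proof}

For compact operators the convergence is uniform over bounded priors. Let $\ball$ be the closed unit ball of $\X$. Let $K(r)$ be the least number of points $\xi_j\in\ball$ such that $\min_j\norm{\Ao(\xi-\xi_j)}\le r$ for all $\xi\in\ball$.

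We \emph{clip} a network by replacing $\Uo$ with $\proj_\ball\circ\Uo\circ\proj_{\Do_\al\ball}$, where $\proj$ is the metric projection onto a closed convex set. For $x\in\ball$ we have $\Co_\al x\in\ball$ and $\Do_\al x\in\Do_\al\ball$, so clipping does not increase $\ell_{\al,\Uo}(x)$. For priors on $\ball$, a clipped minimizer is therefore again a minimizer. Below, expectations over the training set are outer expectations if the choice of minimizer is not measurable.

\begin{theorem}[Number of training signals]\label{thm:samples}
Let $\Ao$ be compact and put $M=1+\norm\Ao^2/\delta^2$.
\begin{enumerate}
\item For every prior $\mu$ on $\ball$ and every $\eps\in(0,1]$, clipped trained RegNets satisfy
\[
\E\,\err_\mu(\hat\Ro,\delta)^2\le\err_\mu(\delta)^2+9\eps+\frac{8M\,K(\eps\delta)}{\sqrt n}\,.
\]
\item Let $\dim\X=\infty$ and $n\le K(16\delta)/2$. For every jointly measurable rule that constructs a method $\hat\Fo$ from $n$ signals, there is a prior $\mu$ on $\ball$ with
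\[
\E\,\err_\mu(\hat\Fo,\delta)^2\ge\err_\mu(\delta)^2+1/16\,.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Since $\err_{\hat\mu}(\delta)\le1$, we have $\hat\al\ge\delta^2$ by \eqref{eq:alpha}. Consider any $\al\ge\delta^2$, any clipped $\Uo$ and $x\in\ball$. The supremum in \eqref{eq:loss} can be restricted to points $v=\Do\xi$ with $\xi\in\ball$ that give a nonnegative value. At such points both norms in \eqref{eq:loss} are at most $2$. Let $\xi_1,\dots,\xi_K$ realize $K=K(\eps\delta)$. As $\norm{\Do h}\le\norm{\Ao h}/\delta$ for all $h$, replacing $\xi$ by a suitable $\xi_j$ changes each norm by at most $\eps$. Consequently $\ell^*\le\ell_{\al,\Uo}\le\ell^*+9\eps$ on $\ball$, where
\begin{align*}
\ell^*(x)&\coloneqq\max_j\bigl\{\norm{\Co x-\Uo(\Do\xi_j)}^2-\norm{\Do(x-\xi_j)}^2\bigr\}\\
&=q_\al(x)+\max_j\{\ip{x}{w_j}+c_j\},\qquad \norm{w_j}\le2M,\quad|c_j|\le M .
\end{align*}

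We bound the Rademacher average of all functions of the last form, as is done for clustering in Hilbert spaces in \cite{BDL}. We take the averages without absolute values. The affine functions have average at most $3M/\sqrt n$, and the functions $q_\al$ with $\al\ge\delta^2$ have average at most $M/\sqrt n$. By the contraction principle and $2\max(f,g)=f+g+|f-g|$, the average is subadditive under maxima. Let $Z$ be the supremum of $\int f\,d(\mu-\hat\mu)$ over this class. Symmetrization gives $\E Z\le2(3K+1)M/\sqrt n\le8MK/\sqrt n$.

If $(\al^\star,\Uo^\star)$ minimizes $\obj_\mu$, then
\[
\err_\mu(\hat\Ro,\delta)^2\le\obj_\mu(\hat\al,\hat\Uo)\le\obj_{\hat\mu}(\hat\al,\hat\Uo)+9\eps+Z\le\obj_{\hat\mu}(\al^\star,\Uo^\star)+9\eps+Z .
\]
Taking expectations and using Theorem~\ref{thm:main} proves (a).

(b) Let $K=K(16\delta)$. Choose $\xi_1,\dots,\xi_K\in\ball$ greedily so that $\norm{\Ao(\xi_i-\xi_j)}>16\delta$ for $i\ne j$. There are unit vectors $h$ with $\norm{\Ao h}$ arbitrarily small. Choose one with $\norm{\Ao h}\le\delta$ such that, for all signs $s_j=\pm1$, the points $x_j=(\xi_j+s_jh)/2\in\ball$ satisfy $\norm{\Ao(x_i-x_j)}\ge8\delta$ for $i\neq j$. Let $\mu_s$ be uniform on these points. The map $\Ao x_j\mapsto x_j$ has Lipschitz constant at most $1/(4\delta)$. Its Kirszbraun extension shows that $\err_{\mu_s}(\delta)^2\le1/16$.

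Now draw the signs independently and uniformly. For a test signal $x_j$, use the admissible data $\Ao\xi_j/2$. With probability at least $1/2$, the index $j$ does not occur in the training set. Given the indices, the sign $s_j$ is then independent of the training signals and the data, so the conditional mean squared error is at least $1/4$. The average over $s$ of $\E\,\err_{\mu_s}(\hat\Fo,\delta)^2$ is thus at least $1/8$, which proves (b).
\end{proof}

For example, if the singular values satisfy $\sigma_j\asymp j^{-p}$ with $p>0$, then $\log K(r)\asymp r^{-1/p}$ as $r\to0$ \cite{KT}. Fix a tolerance in $(0,1/16)$ for the excess squared error. The least sample size $n(\delta)$ that achieves it for all priors on $\ball$ then satisfies $\log n(\delta)\asymp\delta^{-1/p}$, and RegNets attain this order.

\section{A special case: deconvolution of large images}\label{sec:images}

We now turn to the deterministic bound $\norm z\le\delta$. In general $\derr_\mu$ and $\err_\mu$ differ. For instance, let $X=\pm x_0$ with equal probabilities and $0<\delta<\norm{\Ao x_0}$. Then $\derr_\mu(\delta)=0$, whereas \eqref{eq:three} gives $\err_\mu(\delta)=\delta\norm{x_0}/\norm{\Ao x_0}$. We show that the difference disappears for large images generated from independent local variables.

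\subsection{Image model}

Let $(W_i)_{i\in\Z^d}$ be i.i.d.\ with values in a standard Borel space, and let
\begin{equation}\label{eq:factor}
X_i=\Phi\bigl((W_{i+j})_{j\in\Z^d}\bigr)\in\R,\qquad \tau\coloneqq\E X_0^2<\infty,
\end{equation}
where $\Phi$ is measurable. Such a field is called a factor of i.i.d. Examples are random superpositions of digitized ellipses and the outputs of shift-equivariant generative networks driven by white noise.

Put $\Lambda_L=\{0,\dots,L-1\}^d$. We take $\X=\Y=\R^{\Lambda_L}$ with the norm $\norm x^2=L^{-d}\sum_ix_i^2$, so that noise and errors are measured per pixel. The signal $X^L$ is the restriction of the field to $\Lambda_L$. We write $\mu_L$ for its distribution and $\err_L,\derr_L,\obj_L$ for the associated quantities.

For a bounded function $f$ on the torus with $f(-\omega)=\overline{f(\omega)}$, let $\To_L[f]$ be the discrete Fourier multiplier on $\R^{\Lambda_L}$ with symbol $f$. The forward operator is the periodic convolution $\Ao_L=\To_L[\hat a]$ with a real kernel $a\in\ell^1(\Z^d)$. Then $\Co_\al$ and $\Do_\al$ have the continuous symbols
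\[
\gamma_\al^+=(1-|\hat a|^2/\al)_+^{1/2},\qquad\gamma_\al^-=(|\hat a|^2/\al-1)_+^{1/2}.
\]

For $m\le L$ let $\Pi_s$ extract the patch $s+\Lambda_m$ periodically, and let $\Pi_s^\top$ put a patch back, with zeros elsewhere. A map $\Uo$ on $\R^{\Lambda_m}$ defines the convolutional network
\[
\Uo^{[L]}(v)\coloneqq m^{-d}\sum_{s\in\Lambda_L}\Pi_s^\top\Uo(\Pi_sv)\,.
\]
Each output pixel is the average of $m^d$ predictions. Writing $\avg$ for the arithmetic mean, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\norm{b-\Uo^{[L]}(v)}^2\le\avg_{s\in\Lambda_L}\norm{\Pi_sb-\Uo(\Pi_sv)}^2,
\qquad\text{while}\quad\norm v^2=\avg_{s\in\Lambda_L}\norm{\Pi_sv}^2 .
\end{equation}
In the same way, $\Uo^{[L]}$ is nonexpansive if $\Uo$ is. We denote by $X^{(s)}\sim\mu_m$ the restriction of the infinite field to $s+\Lambda_m$.

\begin{lemma}\label{lem:local}
Let $S$ be either $\Lambda_L$ or $\{s\in m\Z^d\mid s+\Lambda_m\subseteq\Lambda_L\}$. Uniformly for $f$ in a compact set of continuous symbols,
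\[
\lim_{m\to\infty}\limsup_{L\to\infty}\ \avg_{s\in S}\E\bigl\|\Pi_s\To_L[f]X^L-\To_m[f]X^{(s)}\bigr\|^2=0 .
\]
\end{lemma}

\begin{proof}
For each $m$, the square root of the upper limit is a seminorm in $f$, bounded by $2\sqrt\tau\norm f_\infty$. It therefore suffices to treat a fixed trigonometric polynomial $f$. In that case the two patches agree at a pixel unless the patch wraps around or the pixel is within a fixed distance of the patch boundary. The exceptions make up a fraction $O(m/L+1/m)$ of all terms, and all terms have uniformly bounded second moments.
\end{proof}

\subsection{Optimality for deterministic noise}

\begin{theorem}[Sharp asymptotic optimality]\label{thm:images}
Assume \eqref{eq:factor}, $a\in\ell^1(\Z^d)$ and $\delta>0$. Then the limits
\[
e(\delta)\coloneqq\lim_{L\to\infty}\err_L(\delta)=\lim_{L\to\infty}\derr_L(\delta)
\]
exist and agree. Moreover, for every $\eps>0$ the following hold.
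\begin{enumerate}
\item There are $\al\in(0,\infty]$, a patch size $m$ and a finite nonexpansive ReLU network $\Uo$ on $\R^{\Lambda_m}$, all independent of $L$, such that
\[
\limsup_{L\to\infty}\derr_L(\Ro_{\al,\Uo^{[L]}},\delta)\le e(\delta)+\eps\,.
\]
\item For every sequence of methods $\Fo_L$,
\[
\lim_{L\to\infty}\mathbb P\Bigl(\sup_{\norm z\le\delta}\norm{\Fo_L(\Ao_LX^L+z)-X^L}\le e(\delta)-\eps\Bigr)=0\,.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For $0<\theta<1$, convexity gives $\norm{b-\theta u}^2\le\theta\norm{b'-u}^2+\norm{b-\theta b'}^2/(1-\theta)$ and $\theta\norm{c'-v}^2\le\norm{c-v}^2+\norm{c-c'}^2/(1-\theta)$ for arbitrary vectors. Hence
\begin{multline}\label{eq:theta}
\norm{b-\theta u}^2-\norm{c-v}^2\le\theta\bigl(\norm{b'-u}^2-\norm{c'-v}^2\bigr)\\
+\frac{2\norm{b-b'}^2+\norm{c-c'}^2}{1-\theta}+2(1-\theta)\norm{b'}^2 .
\end{multline}

\emph{Step 1: a ReLU network on one patch.}
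Let $(\al_m,\Vo)$ minimize $\obj_m$. By \eqref{eq:theta} with $b=b'$ and $c=c'$, we have $\obj_m(\al_m,\theta\Vo)\le\err_m(\delta)^2+2(1-\theta)\tau$.

The map $\Vo$ is a locally uniform limit of nonexpansive piecewise affine maps $\Vo_k$ with finitely many pieces. To construct them, mollify $\Vo$, multiply by a factor slightly below one, interpolate on a sufficiently fine regular triangulation of a large cube, and compose with the projection onto that cube. In the loss of $\theta\Vo_k$, the supremum can be restricted to $\norm v\le C(1+\norm x)$, with $C$ independent of $k$. Dominated convergence thus gives $\obj_m(\al_m,\theta\Vo_k)\to\obj_m(\al_m,\theta\Vo)$.

Continuous piecewise affine maps with finitely many pieces are finite ReLU networks \cite{ABMM}. We obtain a nonexpansive ReLU network $\Uo_m$ with $\obj_m(\al_m,\Uo_m)\le\err_m(\delta)^2+1/m$.

\emph{Step 2: the upper bound.}
By \eqref{eq:alpha}, $1/\al_m\le\tau/\delta^2$. The symbols $\gamma^\pm_{\al_m}$ therefore lie in a compact set. Apply \eqref{eq:jensen} to $\theta\Uo_m$. Then apply \eqref{eq:theta} on each patch, with
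\begin{align*}
b&=\Pi_s\To_L[\gamma^+_{\al_m}]X^L,& b'&=\To_m[\gamma^+_{\al_m}]X^{(s)},\\
c&=\Pi_s\To_L[\gamma^-_{\al_m}]X^L,& c'&=\To_m[\gamma^-_{\al_m}]X^{(s)}.
\end{align*}
The first term on the right of \eqref{eq:theta} is at most $\ell_{\al_m,\Uo_m}(X^{(s)})$, whatever the network input. By Lemma~\ref{lem:local} there are numbers $\eta_m\to0$, independent of $\theta$, with
\[
\limsup_{L\to\infty}\obj_L\bigl(\al_m,(\theta\Uo_m)^{[L]}\bigr)\le\err_m(\delta)^2+\frac1m+\frac{\eta_m}{1-\theta}+2(1-\theta)\tau .
\]
If $\theta=\theta_m\to1$ slowly, the right-hand side is $\err_m(\delta)^2+o(1)$. Lemma~\ref{lem:est} now shows that $\limsup_L\err_L(\delta)\le\liminf_m\err_m(\delta)$. So $e(\delta)=\lim_L\err_L(\delta)$ exists, and the same lemma proves (a).

\emph{Step 3: construction of the noise.}
We approximate the field by independent blocks, an idea familiar from ergodic theory \cite{Shields}. For $s\in m\Z^d$, compute $\tilde X^{(s)}$ in the same way as $X^{(s)}$, but replace the variables $W_i$ outside $s+\Lambda_m$ by independent copies, using new copies for each $s$. The blocks $\tilde X^{(s)}$ are independent with distribution $\mu_m$. As $X_0$ is an $L^2$ limit of functions of finitely many $W_i$, we have $\E\norm{\tilde X^{(s)}-X^{(s)}}^2\to0$ for $m\to\infty$.

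Fix $0<\delta'<\delta$. By \eqref{eq:three}, we can extend the blocks to i.i.d.\ pairs $(\tilde X^{(s)},G^{(s)})\in\Gamma(\mu_m)$ whose differences $Z^{(s)}=\tilde X^{(s)}-G^{(s)}$ satisfy
\begin{equation}\label{eq:blocks}
\E\norm{\Ao_mZ^{(s)}}^2\le\delta'^2,\qquad\E\norm{Z^{(s)}}^2\ge\err_m(\delta')^2-1/m .
\end{equation}
Assemble images $\tilde X,G,Z,\tilde Y,Y$ from the blocks $\tilde X^{(s)}$, $G^{(s)}$, $Z^{(s)}$, $\Ao_m\tilde X^{(s)}$, $\Ao_mG^{(s)}$ that fit into $\Lambda_L$, with zeros on the remaining pixels. These pixels form a fraction $O(m/L)$, and the entries of $X^L$ and $\Ao_LX^L$ have bounded second moments. Lemma~\ref{lem:local} therefore gives
\begin{equation}\label{eq:close}
\lim_{m\to\infty}\limsup_{L\to\infty}\E\bigl[\norm{\tilde X-X^L}^2+\norm{\tilde Y-\Ao_LX^L}^2\bigr]=0 .
\end{equation}
For fixed $m$, the law of large numbers shows that $\norm{\tilde Y-Y}^2$ and $\norm Z^2$ converge in probability to the two expectations in \eqref{eq:blocks}.

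\emph{Step 4: the lower bound.}
Write $\Fo_L(Y)-G=tv$ with $t\ge0$ and a unit vector $v$ that depends only on $G$. Then
\[
\norm{\Fo_L(Y)-\tilde X}^2=\norm{tv-Z}^2\ge\norm Z^2-\ip Zv^2 .
\]
Given $G$, the blocks of $Z$ are independent and centered. With $\zeta_s=\E[\norm{Z^{(s)}}^2\mid G^{(s)}]$ we get
\[
\E[\ip Zv^2\mid G]\le(m/L)^{2d}\sum_s\zeta_s\norm{\Pi_sv}^2\le(m/L)^d\max_s\zeta_s .
\]
The maximum runs over at most $(L/m)^d$ identically distributed integrable variables. Hence $\E\ip Zv^2\to0$ as $L\to\infty$. Together with \eqref{eq:blocks} and \eqref{eq:close}, this shows that
\[
\lim_{m\to\infty}\liminf_{L\to\infty}\mathbb P\bigl(\norm{Y-\Ao_LX^L}\le\delta,\ \norm{\Fo_L(Y)-X^L}>e(\delta')-\eps/2\bigr)=1 .
\]
By \eqref{eq:scale}, $e(\delta')\ge(\delta'/\delta)e(\delta)$. We may thus choose $\delta'$ with $e(\delta')\ge e(\delta)-\eps/2$. The event in (b) does not depend on $m$, so (b) follows. Finally, (a) and (b) imply $\derr_L(\delta)\to e(\delta)$.
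\end{proof}

\subsection{Strict improvement over affine methods}

We finally show that the nonlinear part of the RegNet is needed for a simple model of random phantoms. Let $h_1,\dots,h_K$ be nonzero, real, finitely supported shapes on $\Z^d$, and let
\begin{equation}\label{eq:poisson}
X=\sum_{k=1}^Kh_k*W^k,
\end{equation}
where the $W^k_i$ are independent Poisson variables with means $\rho_k>0$. This field has the form \eqref{eq:factor}. Its spectral density $\Sigma=\sum_k\rho_k|\hat h_k|^2$ is positive almost everywhere. Integrals over the torus are normalized, so $\int|\hat a|^2\Sigma$ is the variance of one pixel of the exact data.

\begin{theorem}[Gain by learning]\label{thm:gain}
Assume \eqref{eq:poisson}. Let $a$ be finitely supported with $|\hat a|$ non-constant, and let $0<\delta^2<\int|\hat a|^2\Sigma$. Define $\al$ and $e_{\rm aff}\ge0$ by
\[
\int_{\{|\hat a|^2<\al\}}|\hat a|^2\Sigma=\delta^2,\qquad e_{\rm aff}^2=\int_{\{|\hat a|^2<\al\}}\Sigma .
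\]
Then
\[
e(\delta)<e_{\rm aff}=\lim_{L\to\infty}\ \inf_{\Fo\text{ affine}}\derr_L(\Fo,\delta)\,.
\]
\end{theorem}

\begin{proof}
The level sets of the non-constant trigonometric polynomial $|\hat a|^2$ have measure zero. So $\al$ exists and lies strictly between $\min|\hat a|^2$ and $\max|\hat a|^2$.

\emph{Step 1: reduction to a periodic field.}
An affine method satisfies $\derr_L(\Fo,\delta)\ge\delta\operatorname{Lip}(\Fo)$, and the zero method has error $\sqrt\tau$. Thus only affine methods with uniformly bounded Lipschitz constants matter. The RegNets used below are uniformly Lipschitz as well. Using periodic convolutions on $\Lambda_L$ in \eqref{eq:poisson} changes $X^L$ by $o(1)$ in $L^2$, and hence changes the errors of all these methods by $o(1)$. We make this replacement and subtract the mean, translating the methods accordingly. Call the resulting signal $\xi$.

For each Riemann integrable symbol $f$ we have $\E\norm{\To_L[f]\xi}^2\to\int|f|^2\Sigma$. Moreover, $\norm{\To_L[f]\xi}$ converges in $L^2$ to the square root of this integral. For trigonometric polynomials this follows from the finite range of dependence, and in general it follows by approximating $f$ in $L^2$.

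\emph{Step 2: affine methods.}
Let $\Qo$ be the multiplier with symbol $\mathbf 1_{\{|\hat a|^2<\al\}}$ and let $\Po=\Id-\Qo$. The norm of $z=-\Ao_L\Qo\xi$ tends to $\delta$ in $L^2$. Projecting $z$ onto the ball of radius $\delta$ therefore changes the error by $o(1)$. Since $\Po\xi$ and $\Qo\xi$ are centered and uncorrelated, every affine $\Fo$ satisfies
\[
\E\norm{\Fo(\Ao_L\Po\xi)-\xi}^2\ge\E\norm{\Qo\xi}^2\to e_{\rm aff}^2 .
\]
Conversely, Lemma~\ref{lem:est} with $\Uo=0$ bounds the squared error of $\Bo_\al$ by $\E\norm{\Co_\al\xi}^2+\delta^2/\al$, which tends to $e_{\rm aff}^2$. This proves the asserted equality.

\emph{Step 3: a nonlinear correlation.}
Let $\mathcal T$ be the countable set of distinct translates of the shapes. After merging coinciding translates, $X=\sum_{g\in\mathcal T}W_g\,g$ with independent Poisson variables of means $\rho_g>0$. The formula $I(f)=\sum_g\ip fg(W_g-\rho_g)$ defines a bounded linear map from $\ell^2(\Z^d)$ to $L^2$. Let $\Co,\Do$ be the multipliers on $\ell^2(\Z^d)$ with symbols $\gamma_\al^+,\gamma_\al^-$. We claim that there are finitely supported $p,w$ with
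\begin{equation}\label{eq:corr}
\E\bigl[I(\Co w)\,e^{\mathrm iI(\Do p)}\bigr]\ne0 .
\end{equation}
Otherwise this expectation vanishes for all $p,w\in\ell^2$, by continuity. The characteristic function of the Poisson distribution gives, for $t\in\R$,
\[
\E\bigl[I(\Co w)e^{\mathrm itI(\Do p)}\bigr]=\E\bigl[e^{\mathrm itI(\Do p)}\bigr]\sum_g\rho_g\ip w{\Co g}\bigl(e^{\mathrm it\ip p{\Do g}}-1\bigr).
\]
The first factor never vanishes, because $I(\Do p)$ is infinitely divisible. So the sum vanishes for all $t$, and differentiation gives
\[
\sum_g\rho_g\ip w{\Co g}\ip p{\Do g}\,e^{\mathrm it\ip p{\Do g}}=0 .
\]
The coefficients are absolutely summable by the Cauchy--Schwarz inequality.

Both symbols $\gamma_\al^\pm$ are positive on nonempty open sets, and a nonzero trigonometric polynomial cannot vanish on such a set. Hence $\Co$ and $\Do$ are injective on finitely supported sequences. By Baire's theorem, some $p\in\ell^2$ makes the numbers $\ip p{\Do g}$, $g\in\mathcal T$, nonzero and pairwise distinct. Uniqueness of the Fourier transform of finite measures then forces $\ip w{\Co g}=0$ for all $w$ and $g$. This contradicts $\Co g\ne0$ and proves \eqref{eq:corr}.

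\emph{Step 4: an improving network.}
By \eqref{eq:corr} there is $\varphi\in\{\pm\cos,\pm\sin\}$ with $\kappa\coloneqq\E[I(\Co w)\varphi(I(\Do p))]>0$. With periodic indices, define
\[
\Psi_L(v)\coloneqq\sum_{s\in\Lambda_L}\varphi\Bigl(\sum_ip_{i-s}v_i\Bigr)\,w_{\cdot-s}\,.
\]
The norms of the values of $\Psi_L$ and its Lipschitz constant are bounded by a number $M$ independent of $L$. Furthermore, $\E\ip{\Co_\al\xi}{\Psi_L(\Do_\al\xi)}\to\kappa$. Indeed, if $\gamma_\al^\pm$ are replaced by real even trigonometric polynomials, the two sides agree for large $L$. Both sides are continuous in the symbols for the supremum norm, uniformly in $L$.

For $0<t<1/M$ the map $t\Psi_L$ is nonexpansive. With $r=\norm{\Co_\al x-t\Psi_L(\Do_\al x)}$,
\[
\ell_{\al,t\Psi_L}(x)\le\sup_{u\ge0}\{(r+tMu)^2-u^2\}=\frac{r^2}{1-t^2M^2}\,.
\]
Lemma~\ref{lem:est} and Theorem~\ref{thm:images} now give $e(\delta)^2\le e_{\rm aff}^2-2t\kappa+O(t^2)$. For small $t$ this is less than $e_{\rm aff}^2$.
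\end{proof}

\section{Conclusion}\label{sec:concl}

When only the mean-square size of the noise is known, a spectral filter followed by a learned continuation is an exactly optimal way to solve a linear inverse problem. The filter and the weights are universal. The prior enters only through the threshold and one nonexpansive map, and both can be learned from clean signals. For deconvolution of large factor-of-i.i.d.\ images, the same architecture is asymptotically optimal under the deterministic noise bound.

These statements concern worst-case noise. If the noise distribution is known, the Bayes estimator can be better. The training results concern global minimizers over nonexpansive maps, and we have not bounded the cost of computing them or the size of the networks. It remains open whether the two noise models also agree asymptotically for the continuous Radon transform, as $\delta\to0$, for phantoms with random boundaries.

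\end{document}
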